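# On Shrinking for Cycle Problems: Exact Conditions for Locally Safe Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which vertex sets of a fractional solution of a cycle problem can be safely shrunk on the evidence of their *star*: the values of the edges that meet the set and of the ends of those edges. Solutions are assumed to satisfy the degree, logical and bound constraints, and sets to have a nonzero boundary. Kobeaga, Merino and Lozano, extending the Padberg–Rinaldi rules, gave a sufficient condition for two or three vertices of equal value that send half of their boundary to one further vertex of that value. After setting aside degenerate stars, which are trivially safe, we give a necessary and sufficient condition for sets of any size and with any values. It becomes an explicit system of inequalities for tight pairs and triples, for pairs and triples that send half of their boundary to one vertex, and for tight sets of any size that induce a tree.

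The resulting rules strictly contain the three earlier ones, even for the Travelling Salesperson Problem. They reduce to six vertices an infinite family of solutions on which those three rules do nothing. We also show that the exact test is coNP-complete, already for a single edge of value one.

## 1 Introduction

A Branch-and-Cut algorithm for the Travelling Salesperson Problem (TSP) repeatedly searches for valid inequalities violated by a fractional solution. On large instances, the support graph of the solution is first reduced by shrinking vertex sets, see Applegate et al. (2007). A shrinking is safe if a solution outside the polytope stays outside it, so that a violated inequality remains to be found.

Crowder and Padberg (1980) used shrinking for the subtour constraints, and Cook et al. (2007) for the domino-parity inequalities. The standard rules that are safe for the whole TSP polytope are due to Padberg and Rinaldi (1990). A related tool is the composition of TSP polytopes along cuts with three edges, due to Cornuéjols et al. (1985); see also Haddadan and Newman (2019).

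In cycle problems, such as the Orienteering Problem, a solution need not visit every vertex, and the natural object is the cycle polytope, see Bauer (1997). Kobeaga et al. (2021) carried the Padberg–Rinaldi rules over to this polytope. Their main theorem yields three rules, C1, C2 and C3, of which the first two are used in the orienteering algorithm of Kobeaga et al. (2020). The rules require a set of at most three vertices of equal value, and an outside vertex of that value which receives half of the boundary of the set. The lemma behind them admits larger sets, but keeps the other two requirements. All these conditions are only sufficient, and we know of no earlier converse, even for the TSP.

Our first aim is to characterize the sets whose safety follows from their star (Theorem 3.6). No valid rule that reads only the star can shrink any other set. The second aim is to turn this characterization into explicit tests. For pairs and triples, Theorem 4.3 removes the outside vertex and replaces equal values by tightness, while Theorem 4.5 keeps the outside vertex and needs neither equal values nor tightness. Both are equivalences, and each contains C1, C2 and C3. The third aim is to measure what the exact conditions gain and what they cost.

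Section 2 fixes the notation and recalls the known rules. Section 3 proves the general characterization. Section 4 treats pairs and triples, and Section 5 treats three classes of larger sets. Section 6 studies the strength and complexity of the rules, and Section 7 concludes.

## 2 The Cycle Polytope and the Known Rules

Let $G=(V,E)$ be a simple graph. For $Q,W\subseteq V$, let $(Q:W)$ be the set of edges between $Q$ and $W$, and put $\delta(Q)=(Q:V-Q)$ and $E(Q)=(Q:Q)$. A vector $(y,x)$ gives values $y_v$ to the vertices and $x_e$ to the edges. Missing edges have value zero, and a vector evaluated on a set denotes a sum. The support graph consists of the edges of positive value.

The cycle polytope $P_C^G$ is the convex hull of the vertex-edge incidence vectors of the simple cycles of $G$. It lies in the polytope $P_A^G$ defined by the degree equations and the logical and bound constraints:
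$$x(\delta(v))=2y_v,\qquad 0\le x_e\le y_v\le 1\qquad (v\in V,\ e\in\delta(v)).\tag{1}$$
The Subcycle Elimination Constraints (SECs) are $x(\delta(Q))\ge 2y_u+2y_v-2$ for $u\in Q$ and $v\notin Q$. If $y_r=1$, they follow from
$$x(\delta(Q))\ge 2y_u\qquad (u\in Q\subseteq V-r).\tag{2}$$
Every vector of $P_C^G$ with $y_r=1$ satisfies (2), since all the cycles that make it up visit $r$. The TSP polytope is the face $y=1$ of $P_C^G$.

**Throughout, $(y,x)\in P_A^G$, and $S\subset V$ satisfies $|S|\ge2$ and $x(\delta(S))>0$.** Define
$$d_w=x(S:w)\ \ (w\notin S),\qquad N=\{w\notin S:d_w>0\},\qquad c=\tfrac12x(\delta(S)).$$
Then $d(N)=2c$, and the degree equations give $c=y(S)-x(E(S))$.

Shrinking $S$ replaces it by a vertex $s$ of value $c$, joined to each $w\in N$ by an edge of value $d_w$. The result is a graph $G[S]$ with a vector $(y[S],x[S])$.

**Definition 2.1.** The set $S$ is *safe* for $(y,x)$ if $(y,x)\notin P_C^G$ implies $(y[S],x[S])\notin P_C^{G[S]}$.

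We call $S$ *tight* if $c=\max_{v\in S}y_v$, and a vertex attaining this maximum is then a *hub*. A vertex $t\in N$ with $d_t=c$ is a *witness*. In this language, the theorem to be improved is the following.

**Theorem 2.2** (Rules C1, C2 and C3; Kobeaga et al., 2021, Theorem 3.6). *If $|S|\le3$, $S$ has a witness $t$, and $y_v=c$ for all $v\in S\cup\{t\}$, then $S$ is safe.*

## 3 Locally Safe Shrinking for the Cycle Polytope

In this section, we specify the information that a local rule may read and determine when it guarantees safety.

**Definition 3.1.** The *star* of $S$ consists of the sets $S$ and $N$, the values of $y$ on $S\cup N$, and the values of $x$ on the edges with an end in $S$. A *completion* is a graph $G'$ with a vector of $P_A^{G'}$ in which $S$ has the same star. The set $S$ is *locally safe* if it is safe in every completion.

Call $S$ *regular* if $c\le1$ and $d_w\le\min\{c,y_w\}$ for all $w\in N$. If $S$ is not regular, the shrunk vector of every completion violates (1), so $S$ is trivially locally safe. If $S$ is regular, the shrunk vector satisfies (1), so all our rules can be applied to it again.

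A cycle through $s$ uses two vertices of $N$. The star records how much each of them is used, but not which ones are used together. The next definition describes this missing information.

**Definition 3.2.** A *pairing* is a nonnegative weighting $z$ of the two-element subsets of $N$ such that the pairs containing $w$ weigh $d_w$, for each $w\in N$.

A *route* is a path with two distinct ends in $N$ whose interior is a nonempty subset of $S$. A *routing* is a nonnegative weighting of routes such that the routes containing $e$ weigh $x_e$, for each edge $e$ with an end in $S$.

A pairing $z$ is *routable* if there is a routing in which the routes between $w$ and $w'$ weigh $z_{ww'}$, for every pair $\{w,w'\}$.

Pairings and routings have total weight $c$. In a routing, the routes through $v\in S$ weigh $y_v$, by the degree equation at $v$.

Every regular set has a pairing. Divide a circle of length $2c$ into half-open arcs of lengths $d_w\le c$, and let $z_{ww'}$ be the length of the part of arc $w$ that is antipodal to arc $w'$.

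The first lemma is the patching argument of Padberg and Rinaldi (1990) and Kobeaga et al. (2021), stated for an arbitrary pairing.

**Lemma 3.3.** *If every pairing is routable, then $S$ is safe in every completion.*

*Proof.* Suppose that the shrunk vector of a completion is a convex combination of cycles $\tau$ with coefficients $\lambda_\tau>0$. Let $z_{ww'}$ be the weight of the cycles containing the path $w,s,w'$. Then $z$ is a pairing. Take a routing for it, with weights $\beta_\pi$.

Keep the cycles that avoid $s$. For each cycle $\tau$ containing $w,s,w'$ and each route $\pi$ between $w$ and $w'$, replace that path by $\pi$, and give the resulting cycle the weight $\lambda_\tau\beta_\pi/z_{ww'}$. These weights sum to $\lambda_\tau$ over $\pi$ and to $\beta_\pi$ over $\tau$. So the total weight is one, and every edge gets its value in the completion. The vertex values follow from the degree equations. ∎

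For the converse, we build a completion that forces a prescribed pairing. Its rings play the role of the exclusive-or gadgets in Hamiltonicity reductions such as that of Garey et al. (1976).

**Lemma 3.4.** *Let $S$ be regular and let $z$ be a pairing. There is a completion $(y',x')$, on a graph $G'$, such that:*

1. *there are vertices outside $S\cup N$, and they all have value one;*
2. *$(y'[S],x'[S])\in P_C^{G'[S]}$;*
3. *if $(y',x')\in P_C^{G'}$, then $z$ is routable.*

*Proof.* **Patterns.** Draw a random set $p$, equal to $\{w,w'\}$ with probability $z_{ww'}$ and empty with probability $1-c$. Then form $A\subseteq N-p$ by including each $w\in N-p$ independently with probability $(y_w-d_w)/(1-d_w)$. This is possible by regularity; a vertex with $d_w=1$ always lies in $p$. We have
$$\Pr[w\in p]=d_w,\qquad \Pr[w\in p\cup A]=y_w.\tag{3}$$
Let $(p_j,A_j)$, $j=1,\dots,J$, be the outcomes of positive probability, and let $\lambda_j$ be their probabilities. Put $k_j=|A_j|+1$ if $p_j\ne\emptyset$, and $k_j=\max\{1,|A_j|\}$ otherwise.

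**Construction.** For every tuple $\kappa=(\kappa_0,\kappa_1,\dots,\kappa_J)$ with $\kappa_0\in\{1,2\}$ and $\kappa_j\in\{1,\dots,k_j\}$, create a *ring* $R_\kappa$. This is a cycle on $3J$ new vertices, labelled in order
$$\alpha_1,\beta_1,\gamma_1,\ \dots,\ \alpha_J,\beta_J,\gamma_J.$$

For $1\le i\le k_j$, list in any order the rings with $\kappa_j=i$. There are at least two. Take in each the path $R_\kappa-[\alpha_j,\beta_j]$, and join the vertex $\beta_j$ of each listed ring to the vertex $\alpha_j$ of the next. Call the resulting path $\pi_{j,i}$.

Write $A_j=\{a_1,\dots,a_l\}$, and define a cycle $\tau_j$ as follows.

- If $p_j=\{w,w'\}$, it is $s,w,\pi_{j,1},a_1,\pi_{j,2},\dots,a_l,\pi_{j,l+1},w',s$.
- If $p_j=\emptyset$ and $l\ge1$, it is the cyclic sequence $\pi_{j,1},a_1,\dots,\pi_{j,l},a_l$.
- If $p_j=A_j=\emptyset$, it is $\pi_{j,1}$ together with an edge joining its ends.

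Consider the convex combination of the $\tau_j$ with coefficients $\lambda_j$. Every ring vertex has value one. By (3), each $w\in N$ has value $y_w$ and each edge $[s,w]$ has value $d_w$. Replace $s$ by the given star, and call the result $(y',x')$. It satisfies (1) and properties 1 and 2. No edge joins two vertices of $N$.

In each ring, exactly one edge leaves at $\alpha_j$ and exactly one at $\beta_j$, both of value $\lambda_j$. No edge leaves at $\gamma_j$. Thus the boundary of each ring has value two.

**Decompositions of the completion.** Suppose that $(y',x')$ is a convex combination of cycles, and let $\tau$ have a positive coefficient. It visits all the ring vertices. As there are at least two rings, it crosses the boundary of each ring at least twice. This holds for every cycle of the combination, and the boundary has value two, so $\tau$ crosses it exactly twice.

Consequently, $\tau$ meets each ring in a Hamiltonian path, which is the ring minus one edge. Neither end of the path is a vertex $\gamma_i$. The missing edge is therefore some $[\alpha_j,\beta_j]$, and we say that the ring is in *state* $j$.

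If $R_\kappa$ is in state $j$, then $\tau$ uses the edges leaving it at $\alpha_j$ and $\beta_j$. Following $\pi_{j,\kappa_j}$, we see that every ring whose $j$th coordinate is $\kappa_j$ is in state $j$. Suppose that $R_\kappa$ and $R_{\kappa'}$ had different states $j$ and $j'$. A ring with $j$th coordinate $\kappa_j$ and $j'$th coordinate $\kappa'_{j'}$ would then have both states, which is impossible. So all rings have the same state, which we call the state of $\tau$.

The cycles in state $j$ weigh $\lambda_j$, because they are exactly those that use the edge leaving a fixed ring at $\alpha_j$. If $p_j=\{w,w'\}$, such a cycle contains the whole path $\tau_j-s$. The rest of it is a path from $w$ to $w'$ whose edges all meet $S$, and this path crosses $\delta(S)$ at least twice.

The cycles whose state has $p_j\ne\emptyset$ weigh $c$, whereas $x'(\delta(S))=2c$. Hence each of these remaining paths crosses $\delta(S)$ exactly twice, and so is a route, and all other cycles avoid $S$. These routes form a routing for $z$. ∎

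We would also like the completion to satisfy the SECs. For tight sets this follows from standard uncrossing.

**Lemma 3.5.** *Let $S$ be tight, and suppose that*
$$x(\delta(T))\ge2y_v\qquad(v\in T\subseteq S).\tag{4}$$
*Let $r\notin S$ have value one. If the shrunk vector satisfies (2), then so does $(y,x)$.*

*Proof.* Write $f(Q)=x(\delta(Q))$, let $h$ be a hub, and take $u\in Q\subseteq V-r$. The cut function satisfies
$$f(Q)+2c\ge f(Q\cap S)+f(Q\cup S),\qquad f(Q)+2c\ge f(S-Q)+f(Q-S).$$
On each right-hand side, we bound the first term by (4) and the second by (2) in $G[S]$.

If $u\in S$, the terms of the first inequality are at least $2y_u$ and $2c$. If $u\notin S$ and $h\in Q$, they are at least $2c$ and $2y_u$. If $u\notin S$ and $h\notin Q$, the terms of the second inequality are at least $2c$ and $2y_u$. In all cases $f(Q)\ge2y_u$. ∎

Condition (4) holds for every tight set with $|S|\le3$. For $|T|\le2$ it follows from (1), and for $T=S$ from tightness.

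**Theorem 3.6** (Exact condition). *A regular set $S$, of any size, is locally safe if and only if every pairing is routable.*

*If $S$ is not locally safe, a completion in which it is unsafe can be chosen with two further properties. It satisfies all the SECs if $S$ is tight and satisfies (4). All its vertices have value one if $y=1$ on $S\cup N$.*

*Proof.* Sufficiency is Lemma 3.3. If a pairing is not routable, the completion of Lemma 3.4 lies outside the cycle polytope, while its shrunk vector lies inside. The shrunk vector satisfies (2) for any ring vertex $r$, so Lemma 3.5 gives the SECs. The last assertion is property 1 of Lemma 3.4. ∎

In particular, for tight sets the condition is also exact within the TSP. Under a mild hypothesis, shrinking a tight set does not create false violations either.

**Proposition 3.7.** *Let $S$ be tight, and suppose that $y_r=1$ for some $r\notin S\cup N$. If $(y,x)\in P_C^G$, then $(y[S],x[S])\in P_C^{G[S]}$.*

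*Proof.* Write $(y,x)$ as a convex combination of cycles, all of which visit $r$. The cycles through a fixed hub weigh $c$ and cross $\delta(S)$ at least twice. Since $x(\delta(S))=2c$, they cross it exactly twice, and the other cycles avoid $S$. The two crossing edges have different ends in $N$, since otherwise the cycle would miss $r$. So every cycle of the combination shrinks to a simple cycle. ∎

## 4 Exact Shrinking Rules for Pairs and Triples

Theorem 3.6 quantifies over pairings and routings. In this section, we remove both quantifiers for pairs and triples that are tight or have a witness.

For $U\subseteq N$, let $M(U)=\max_{w\in U}d_w$, with $M(\emptyset)=0$, and define
$$\rho(U)=\max\Big\{\tfrac12d(U),\ \ M(U),\ \ d(U)-c+M(N-U)\Big\}.\tag{5}$$
For a pairing $z$, let $z\langle U\rangle$ be the weight of the pairs that meet $U$.

**Lemma 4.1.** *If $S$ is regular, the minimum of $z\langle U\rangle$ over all pairings is $\rho(U)$.*

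*Proof.* Put $\bar U=N-U$. Call a pair *split* if it meets both $U$ and $\bar U$, and let $\xi$ be the weight of the split pairs. Since $2z\langle U\rangle=d(U)+\xi$, we must prove the symmetric statement
$$\min\xi=\max\{0,\ 2M(U)-d(U),\ 2M(\bar U)-d(\bar U)\}.$$

For $w\in U$, the pairs inside $U$ that contain $w$ weigh at most $d(U)-d_w$. Hence $\xi\ge2d_w-d(U)$, with equality if every pair of positive weight that meets $U$ contains $w$. The same holds for $\bar U$, which proves the lower bound.

Take a minimizing pairing, and consider only its pairs of positive weight. We may assume $\xi>0$. If two split pairs were disjoint, we could move weight from them to one pair inside $U$ and one inside $\bar U$. So the split pairs form a bipartite graph with no two disjoint edges, and they have a common vertex.

Suppose that there are two split pairs $\{w,a\}$ and $\{w,b\}$, say with $w\in U$. If there were a pair $\{u,u'\}\subseteq U-w$, we could move weight from these three pairs to $\{a,b\}$, $\{w,u\}$ and $\{w,u'\}$, which lowers $\xi$. So there is none, and $\xi=2d_w-d(U)$.

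Suppose finally that $\{w,a\}$ is the only split pair, with $w\in U$. If there were pairs $\{u,u'\}\subseteq U-w$ and $\{b,b'\}\subseteq\bar U-a$, we could take $\varepsilon$ from each and $2\varepsilon$ from $\{w,a\}$, and add $\varepsilon$ to each of $\{w,u\}$, $\{w,u'\}$, $\{a,b\}$ and $\{a,b'\}$. This again lowers $\xi$. So the lower bound is attained at $w$ or at $a$. ∎

Next we choose the first and last edges of the routes. Each support edge in $\delta(S)$ has an *inner* end in $S$ and an *outer* end in $N$. A *couple* is a set of two such edges with different outer ends. A *coupling* for $z$ is a nonnegative weighting $\mu$ of the couples such that those containing $e$ weigh $x_e$, and those with outer ends $w,w'$ weigh $z_{ww'}$.

Couplings always exist: give $\{[v,w],[v',w']\}$ the weight $z_{ww'}x_{[v,w]}x_{[v',w']}/(d_wd_{w'})$. The first and last edges of a routing for $z$ also form a coupling for $z$.

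A couple is *inside* $B\subseteq S$ if both its inner ends lie in $B$, and $\mu(B)$ denotes the weight of these couples. A couple contains an edge of $(B:U)$ only if one of its outer ends is in $U$, and two such edges only if it is also inside $B$. Therefore
$$x(B:U)\le z\langle U\rangle+\mu(B).\tag{6}$$
This is a Hall-type condition, as in the orientation theorem of Hakimi (1965). What we need is that it is attained for all the classes of a partition by a single coupling.

**Lemma 4.2.** *For every pairing $z$ and every partition of $S$, there is a coupling $\mu$ such that every class $B$ satisfies*
$$\mu(B)=\max_{U\subseteq N}\big(x(B:U)-z\langle U\rangle\big).$$

*Proof.* The couplings that minimize $\sum_B\mu(B)$ form a nonempty convex set. Choose one whose support contains the supports of all the others. Fix a class $B$, and let $U$ be the set of outer ends of the positive couples inside $B$.

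We claim that every positive couple $\{f,f'\}$ with an outer end in $U$ contains an edge of $(B:U)$. Let $f$ have outer end $w\in U$. If its inner end is in $B$, we are done, so suppose that it is not. Choose a positive couple $\{e,e'\}$ inside $B$ in which $e$ has outer end $w$. Move a small weight from $\{e,e'\}$ and $\{f,f'\}$ to $\{f,e'\}$ and $\{e,f'\}$. The result is another coupling for $z$, and $\{f,e'\}$ is inside no class.

If the inner end of $f'$ were outside $B$, then $\{e,f'\}$ would also be inside no class, and the objective would decrease. So that end is in $B$, and the objective is unchanged. By the choice of $\mu$, the couple $\{e,f'\}$ was already positive. Thus the outer end of $f'$ is in $U$, and $f'\in(B:U)$. This proves the claim.

A positive couple inside $B$ contains two edges of $(B:U)$. Together with the claim, this gives equality in (6) for our set $U$. ∎

**Theorem 4.3** (Tight pairs and triples). *Let $S$ be regular and tight, with $|S|\le3$. Then $S$ is locally safe if and only if*
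$$x(v:U)+y_u\le c+\rho(U)\qquad\text{for all distinct }u,v\in S\text{ and all }U\subseteq N.\tag{7}$$
*For a pair $S=\{h,k\}$ with hub $h$, this is equivalent to $x(k:U)\le\rho(U)$ for all $U\subseteq N$. If (7) fails, then $S$ is unsafe in a completion that satisfies all the SECs.*

*Proof.* Suppose that $S$ is locally safe, and fix $u,v,U$. By Lemma 4.1, some pairing has $z\langle U\rangle=\rho(U)$. By Theorem 3.6 it has a routing, which defines a coupling $\mu$. The routes with interior $\{v\}$ avoid $u$, so $\mu(\{v\})\le c-y_u$. Now (6) gives (7).

For the converse, let $h$ be a hub and put $m_v=x(v:N)$. We first show that
$$m_k\le y_k,\qquad m_h\le2c-y_k\qquad(k\in S-h).\tag{8}$$
Tightness means that $x(E(S))=y(S-h)$. For $S=\{h,k\}$, this gives $x_{[h,k]}=y_k$, and both bounds are equalities. For $S=\{h,j,k\}$, the degree equations give
$$m_k=y_k-y_j+x_{[h,j]},\qquad m_h=2c-y_k-y_j+x_{[j,k]},$$
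and (8) follows from the logical constraints at $j$.

Assume (7), and let $z$ be any pairing. Apply Lemma 4.2 to the partition into singletons. Let $q_{ij}$ be the weight of the couples with inner ends $i$ and $j$, where $i=j$ is allowed. By (7) and Lemma 4.1,
$$q_{kk}=0,\qquad q_{hh}\le c-y_k\qquad(k\in S-h).\tag{9}$$
A couple whose inner ends coincide is already a route. It remains to join the inner ends of the other couples.

If $S=\{h,k\}$, join them by the edge $[h,k]$. This edge receives the weight $q_{hk}=m_k=x_{[h,k]}$, so we have a routing. Only $q_{kk}=0$ was used, which proves the assertion about pairs.

Let $|S|=3$. For each $k\in S$, including the hub, denote the other two vertices by $i,j$, and put
$$g_k=y_k-(m_k-q_{kk}).$$
Here $m_k-q_{kk}$ is the weight of the couples having $k$ as an inner end, so
$$c=(m_k-q_{kk})+q_{ij}+q_{ii}+q_{jj}.\tag{10}$$
We have $g_k\ge0$, by (10) if $k=h$ and by (8) otherwise. By (9) and (10), we also have
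$$q_{ij}-g_k=c-y_k-q_{ii}-q_{jj}\ge0.$$
Among the couples with inner ends $i,j$, we can thus join weight $g_k$ by the path $i,k,j$, and the rest by the edge $[i,j]$.

The resulting paths through $k$ weigh $(m_k-q_{kk})+g_k=y_k$. Hence the two edges of the triangle at $k$ receive a total of $2y_k-m_k$, as they do in $x$. These three sums determine the weights of the three edges, which therefore agree with $x$. In particular, no missing edge is used, and $z$ is routable. Theorem 3.6 gives local safety, and also the last assertion. ∎

Several cases of (7) can be recognized at a glance.

**Corollary 4.4** (Rules L1–L4). *A tight set $S$ with $|S|\le3$ is locally safe in each of the following cases.*

- **L1.** *$S$ has a witness.*
- **L2.** *$|N|\le3$.*
- **L3.** *$x_{[v,w]}\le d_w/2$ for all $v\in S$ and $w\in N$.*
- **L4.** *$S=\{h,k\}$ has hub $h$, and either $x_{[k,w]}\le x_{[h,w]}$ for all $w\in N$, or $x_{[k,w]}>0$ for only one $w\in N$.*

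*Proof.* We may assume that $S$ is regular. Inequality (7) holds if $x(v:U)\le\rho(U)$, because $y_u\le c$. It also holds if $\rho(U)\ge c$, because (8) gives $m_v+y_u\le2c$.

If $t$ is a witness, then $\rho(U)\ge c$ when $t\in U$, and $\rho(U)\ge d(U)$ when $t\notin U$. This proves L1. Similarly, $\rho(U)\ge d(U)$ when $|U|\le1$, and $\rho(U)\ge c$ when $|N-U|\le1$. This proves L2. In L3, we have $x(v:U)\le d(U)/2$. In L4, we have $x(k:U)\le d(U)/2$ or $x(k:U)\le M(U)$. ∎

Rule L1 alone contains Theorem 2.2, and it allows different vertex values. Rule L2 is related to the composition of Cornuéjols et al. (1985), but it counts outside vertices, so the cut may have up to nine edges. By L4, a vertex of degree two in the support graph can be merged with either neighbour, whatever the value of that neighbour.

The full test accepts further sets. Let $y=1$ and $x_{[h,k]}=1$, and let $k$ and $h$ send the values $(\frac13,\frac13,\frac13,0)$ and $(\frac13,\frac13,0,\frac13)$ to four neighbours. None of L1–L4 applies. By the proof of L2, only the sets with $|U|=2$ need checking, and all of them satisfy $x(k:U)\le M(U)$.

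When there is a witness, tightness can be dropped as well. We use the theorem of Seymour (1979): a nonnegative edge weighting $x$ of a graph is a nonnegative combination of cycles if and only if $2x_e\le x(F)$ for every cut $F$ and every $e\in F$.

**Theorem 4.5** (Pairs and triples with a witness). *Let $S$ be regular, with $|S|\le3$ and a witness $t$. Then $S$ is locally safe if and only if*
$$x(v:N-t)\le y_v\le c\qquad(v\in S).\tag{11}$$
*If $|S|=2$, condition (11) always holds.*

*Proof.* Since $d_t=c$, the only pairing is $z_{tw}=d_w$ for $w\in N-t$. So $S$ is locally safe exactly when a routing exists. A routing has weight $c$, and each of its routes has exactly one end in $N-t$. This gives (11).

Assume (11). Keep only the edges that meet $S$, merge $N-t$ into one vertex $\omega$, and add an edge $[t,\omega]$ of value $c$. Give $t$ and $\omega$ the value $c$. This auxiliary vector satisfies (1) on at most five vertices. Every cut has a shore with one or two vertices, and a shore $\{a,b\}$ has boundary
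$$2(y_a+y_b-x_{[a,b]})\ge2\max\{y_a,y_b\}.$$
The logical constraints now give Seymour's condition.

In the resulting combination, the cycles through $t$, those through $\omega$ and those through $[t,\omega]$ all weigh $c$, so they are the same cycles. Deleting $[t,\omega]$ leaves a combination of $t$–$\omega$ paths with nonempty interiors, of total weight $c$, and possibly of the triangle $\triangle$ on $S=\{1,2,3\}$. Choose such a combination in which $\triangle$ has minimum weight, and suppose that this weight is positive. Since $y_v\le c$, each $v\in S$ is then missed by a path of positive weight.

If two paths of positive weight have disjoint interiors, then, up to relabelling, one of the identities
$$(t1\omega)+(t2\omega)+\triangle=(t12\omega)+(t231\omega),$$
$$(t1\omega)+(t23\omega)+\triangle=(t123\omega)+(t231\omega)$$
lowers the weight of $\triangle$. Otherwise no interior is a singleton, and the three interiors $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ all occur. In each of these paths, insert the missing vertex between the other two. The three insertions together absorb one copy of $\triangle$, which is again a contradiction.

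So only paths occur. Splitting each last edge $[v,\omega]$ among the vertices $w\in N-t$, in proportion to $x_{[v,w]}$, gives a routing.

Finally, let $S=\{u,v\}$. Then $c=y_u+y_v-x_{[u,v]}\ge y_v$. From $x_{[t,u]}+x_{[t,v]}=c$, we get $x(v:N-t)=y_v-y_u+x_{[t,u]}\le y_v$. ∎

Including the irregular case, a pair $\{u,v\}$ is therefore safe as soon as some third vertex $t$ satisfies
$$x_{[u,v]}+x_{[u,t]}+x_{[v,t]}\ge y_u+y_v.$$

## 5 Exact Shrinking Rules for Larger Sets

Theorem 4.3 does not extend unchanged to four vertices. Consider the *prism vector*, which has $y=1$, two triangles with edges of value $\frac12$, and a matching between them with edges of value one. The ends of two matching edges form a tight set with two witnesses, and this set satisfies (7). In a routing, every route would contain both matching edges. Its two ends would then coincide, so no routing exists.

In this section, we give exact conditions for three classes of sets of unbounded size.

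**Corollary 5.1.** *Let $S$ be regular, and suppose that it has a witness or that $|N|\le3$. Then $S$ is locally safe if and only if a routing exists.*

*Proof.* In both cases there is exactly one pairing, so Theorem 3.6 applies. ∎

Lemma 3.3 of Kobeaga et al. (2021) corresponds to the sufficiency part in the case of a witness and equal vertex values. The next class needs no assumption on $N$.

**Theorem 5.2** (Trees). *Let $S$ be regular and tight with hub $h$, and suppose that $S$ induces a tree in the support graph. Then $S$ is locally safe if and only if $x(B:U)\le\rho(U)$ for every $U\subseteq N$ and every component $B$ of the tree minus $h$.*

*Proof.* Since $y_h=c$, all the routes of a routing visit $h$. Its coupling thus has $\mu(B)=0$ for each component $B$. Necessity follows from Theorem 3.6, (6) and Lemma 4.1.

Conversely, root the tree at $h$. For $v\ne h$, let $e_v$ be the edge to its parent, and let $D_v$ consist of $v$ and its descendants. We have $x_{e_v}\le y_v$ and $x(E(S))=y(S-h)$, so $x_{e_v}=y_v$ for all $v\ne h$. It follows that
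$$x(D_v:N)=2y(D_v)-2x(E(D_v))-x_{e_v}=x_{e_v}.$$

Given a pairing, apply Lemma 4.2 to the partition formed by $\{h\}$ and the components. By the hypothesis and Lemma 4.1, no positive couple is inside a component. Join the inner ends of each couple by their path in the tree. As no positive couple is inside $D_v$, the edge $e_v$ receives the weight $x(D_v:N)=x_{e_v}$. So the pairing is routable. ∎

In the third class, the interior of $S$ is arbitrary, and the condition separates into an inner and an outer part.

**Theorem 5.3** (Three boundary vertices). *Let $S$ be regular, with $y_v=c$ for all $v\in S$. Suppose that $x(v:N)>0$ for at most three vertices $v\in S$. Then $S$ is locally safe if and only if:*

1. *the restriction of $x/c$ to $E(S)$ is a convex combination of Hamiltonian paths on $S$; and*
2. *$x(v:U)\le\rho(U)$ for all $v\in S$ and $U\subseteq N$.*

*Proof.* Every route of a routing visits all of $S$. This gives condition 1 and $\mu(\{v\})=0$. Condition 2 then follows from Theorem 3.6, (6) and Lemma 4.1.

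Conversely, write $x$ on $E(S)$ as a combination of Hamiltonian paths of total weight $c$. Those ending at $v$ weigh $2c-x(v:S-v)=x(v:N)$. Given a pairing, Lemmas 4.1 and 4.2 provide a coupling in which every positive couple has distinct inner ends.

The ends of the paths and the inner ends of the couples define two weightings of the pairs of a set with at most three elements. Both have sum $x(v:N)$ at each $v$, so they are equal. Joining couples and paths with the same ends, with proportional weights, gives a routing for the pairing. ∎

## 6 Strength and Cost of the Rules

### 6.1 Comparison with the Known Rules

The gain over C1, C2 and C3 is unbounded, even for TSP solutions that satisfy the SECs.

**Proposition 6.1.** *For every $k\ge1$, there is a vector of $P_A^G-P_C^G$ on $6\cdot3^k$ vertices, with $y=1$ and satisfying all the SECs, such that:*

1. *none of C1, C2 and C3 applies, and the support graph has no cut with three edges;*
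2. *repeated use of L3 reduces it to six vertices.*

*Proof.* Start with the prism vector, all of whose cuts have value at least two. It is outside the cycle polytope, since a cycle uses at most two of its three matching edges.

To *expand* a vertex $s$, replace it by three vertices of value one, joined to each other by edges of value $\frac23$. Join each of them to every former neighbour $w$ by an edge of value $x_{[s,w]}/3$. In a round, expand one after another all the vertices present at its start. Perform $k$ rounds.

Each new triple is tight, and L3 undoes its expansion. Lemma 3.5 shows that the SECs are preserved. Descendants of nonadjacent prism vertices remain nonadjacent, so Proposition 3.7 applies at each step and the vector stays outside the cycle polytope.

At the end, the edges of the last triples have value $\frac23$, and all other edges have value at most $\frac19$. There is no tight pair. The only tight triples are the last ones, and they have $d_w\le\frac13$, so they have no witness. Finally, a cut with three edges has value at least two, so it would consist of edges of value $\frac23$. These edges form disjoint triangles, and every cut contains an even number of them. ∎

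### 6.2 Complexity of the Exact Test

Rules L1–L4 and condition (11) can be checked in time linear in the size of the star. Condition (7) takes $O(|N|2^{|N|})$ arithmetic operations, which is constant for support graphs of bounded degree.

If all the values of a regular star are multiples of $1/D$, then (7) can also be checked in time polynomial in $D$. Indeed, $|N|\le2D$. For each $v$, we add the neighbours one at a time to $U$ or to $N-U$, and keep the $O(D^4)$ attainable quadruples $\big(x(v:U),d(U),M(U),M(N-U)\big)$. For values written in binary, there is no polynomial test unless P = NP.

**Proposition 6.2.** *Given a rational vector of $P_A^G$ and a tight set $S$ with $|S|\le3$, it is coNP-complete to decide whether $S$ is locally safe. This holds even if $y=1$ and $S$ consists of the ends of an edge of value one.*

*Proof.* Regularity is easy to check, and a violated inequality (7) certifies a negative answer. So the problem is in coNP.

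We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $n_1,\dots,n_l$ with $l\ge2$ and even sum $2b$, it asks whether some of them sum to $b$.

Let $y=1$, $S=\{h,k\}$, $x_{[h,k]}=1$ and $N=\{p,p',w_1,\dots,w_l\}$. In units of $1/(6b)$, put
$$x_{[h,w_i]}=x_{[k,w_i]}=n_i,\qquad x_{[k,p]}=x_{[h,p']}=3b+\tfrac12,\qquad x_{[h,p]}=x_{[k,p']}=b-\tfrac12.$$
In these units, $c=6b$ and $d_p=d_{p'}=4b\ge d_{w_i}$. So $S$ is tight and regular.

Unless $p\in U$ and $p'\notin U$, we have $x(k:U)\le d(U)/2\le\rho(U)$. In the remaining case, put $\nu=\sum_{w_i\in U}n_i$. Then
$$x(k:U)=3b+\tfrac12+\nu,\qquad \rho(U)=\max\{2b+\nu,\ 4b,\ 2b+2\nu\}.$$
The first number exceeds the second exactly when $\nu=b$. By Theorem 4.3, $S$ is locally safe exactly when no partition exists.

To complete the star to a vector of $P_A^G$, return to the original units and put $x_{[w,w']}=(2-d_w-d_{w'})/(|N|-2)$ for distinct $w,w'\in N$. These values lie in $[0,1]$ and sum to $2-d_w$ at each $w$. ∎

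### 6.3 Discussion

Our conditions are optimal among the rules that read only the star. A set that fails them may still be safe for a particular vector, but showing this requires further information, such as the values of edges between outside vertices.

As in Kobeaga et al. (2021), safety is a one-way implication. Proposition 3.7 gives the reverse implication for tight sets when a vertex of value one, such as a depot, lies outside $S\cup N$. We make no such claim for the sets of Theorem 4.5 that are not tight.

## 7 Conclusions and Future Work

We have replaced the sufficient conditions behind C1, C2 and C3 by a characterization of the locally safe sets. It is an explicit system of inequalities for pairs and triples that are tight or have a witness, and for tight sets that induce a tree. Neither equal vertex values nor a witness is necessary for safe shrinking.

Two directions remain open. The first is to find explicit conditions for other classes, beginning with all tight sets of four vertices. The second is to measure the effect of L1–L4 in a Branch-and-Cut code, since the comparison given here is purely theoretical.
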